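\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf A short stability proof for decentralized temperature and storage volume control in district heating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machado, Ferguson, Cucuzzella and Scherpen have proposed decentralized controllers for the temperatures and storage volumes of multi-producer district heating systems. In this letter, we give a short proof of their stability theorem. The whole closed loop, controller states included, can be written as a system of averaging equations, and one elementary lemma then replaces the Lyapunov analysis. We assume non-negative flows, non-empty tank layers, positive initial load estimates, and producer setpoints and initial supply-side temperatures above all consumer setpoints. Then all temperatures are bounded and the producers are regulated. A tank is regulated if its cumulative outflow diverges, and a consumer if its constant load is positive. The original statement omits these two provisos, and we show that it is false without them.
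\end{abstract}

\section{Introduction}

A district heating (DH) system circulates water between heat producers and consumers through a supply and a return network, often with stratified tanks as buffers. Its temperatures and stored volumes are regulated by acting on powers and flow rates. Since flows multiply temperatures in the heat balances, the closed loop is nonlinear.

Temperature and volume control for a single producer with a storage tank is studied in \cite{scholten}. A multi-producer model and its passivity properties are presented in \cite{model}, and the hydraulic layer of such systems is controlled in \cite{adaptive,strehle}. The work closest to ours is that of Machado, Ferguson, Cucuzzella and Scherpen \cite{source}, who design decentralized controllers for producer temperatures, tank volumes and consumer return temperatures. Their stability theorem \cite[Theorem~1]{source}, of which we know no other proof, is assembled from seven propositions. These use three Lyapunov functions, Young's inequality, an argument on the coldest point of the supply layer and, for the consumers, a Schur complement test on a state-dependent dissipation matrix.

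Our tools come from the theory of consensus systems, in which each state moves towards the others at non-negative rates. That the largest state of such a system cannot increase is classical (see \cite[Sec.~3.3]{moreau}), and the supply layer argument in \cite[Proposition~4]{source} is an instance of it. Non-integrability of the rates is also a known criterion for agreement (see \cite{ht}).

\subsection{Contributions}

Section~\ref{sec:model} recalls the model of \cite{source}. Our contribution is in Section~\ref{sec:control}, where we observe that \emph{every} closed-loop state obeys an equation of consensus type. The new identity is the one for the internal state of the consumer controller. It turns the consumer loop, which is the hardest part of \cite{source}, into two scalar equations in cascade. A single lemma then yields all bounds and limits. We use no result of \cite{source}, weaken its conditions on the initial temperatures, and also prove that solutions exist for all time.

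One correction to the statement is unavoidable. As printed, \cite[Theorem~1]{source} admits idle tanks and zero loads, although its proof relies on positive tank flows \cite[Propositions~2, 3]{source} and positive loads \cite[proof of Proposition~5]{source}. We make both provisos explicit: a tank needs a divergent cumulative outflow, and a consumer needs a positive load. Section~\ref{sec:examples} shows that the printed statement fails without them, even if all flows are strictly positive, and determines exactly when its conclusions hold in the remaining cases.

\subsection{Notation}

The letters $T$, $V$, $q$ and $P$ stand for temperature, volume, flow rate and thermal power, and a star marks a constant setpoint. The subscripts $\mathrm{p}$, $\mathrm{c}$ and $\mathrm{st}$ refer to producers, consumers and tanks, $\mathrm{sh}$ and $\mathrm{sc}$ to the hot and cold layers of a tank, and $\mathrm{s}$ and $\mathrm{r}$ to the supply and return layers of the network. We drop the index $i$ when only one device is concerned. Differential equations are understood to hold almost everywhere.

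\section{System model}\label{sec:model}

\subsection{Setup}

There are finitely many producers and consumers, and the $i$th producer reaches the network through the $i$th tank, whose capacity is $V_{\mathrm{tot},i}$. Density and specific heat are normalized to one. Apart from those of the tank layers, all volumes are positive constants. The equations below are those of \cite[Sec.~II]{source}.

\subsection{Dynamics of producers, storage tanks and consumers}

Each producer and its tank obey
\begin{subequations}
\begin{align}
V_\mathrm{p}\dot T_\mathrm{p}&=q_\mathrm{p}(T_\mathrm{sc}-T_\mathrm{p})+P_\mathrm{p},\label{eq:Tp}\\
V_\mathrm{sh}\dot T_\mathrm{sh}&=q_\mathrm{p}(T_\mathrm{p}-T_\mathrm{sh}),\label{eq:Tsh}\\
V_\mathrm{sc}\dot T_\mathrm{sc}&=q_\mathrm{st}(T_\mathrm{sc}^\mathrm{in}-T_\mathrm{sc}),\label{eq:Tsc}\\
\dot V_\mathrm{sh}&=q_\mathrm{p}-q_\mathrm{st},\qquad V_\mathrm{sc}=V_\mathrm{tot}-V_\mathrm{sh},\label{eq:V}
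\end{align}
\end{subequations}
where $T_\mathrm{sc}^\mathrm{in}$ is the temperature of the return junction that feeds the tank. Each consumer obeys
\begin{equation}\label{eq:Tc}
V_\mathrm{c}\dot T_\mathrm{c}=q_\mathrm{c}(T_\mathrm{c}^\mathrm{in}-T_\mathrm{c})-P_\mathrm{c},
\end{equation}
where $T_\mathrm{c}^\mathrm{in}$ is the temperature of the supply junction that feeds it, and the load $P_\mathrm{c}\geq0$ is an unknown constant.

\subsection{Dynamics of the distribution network}

Each layer $\chi\in\{\mathrm{s},\mathrm{r}\}$ is a finite connected graph of pipes and junctions, oriented along the streams. Let $\mathcal{N}_\chi^-(e)$ be the junction at which pipe $e$ starts, and $\mathcal{E}_\chi^+(j)$ the set of pipes that end at junction $j$. Then
\begin{subequations}\label{eq:DN}
\begin{align}
V_{\chi,e}\dot T_{\chi,e}&=q_{\chi,e}\big(T_{\chi,\mathcal{N}_\chi^-(e)}-T_{\chi,e}\big),\\
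V_{\chi,j}\dot T_{\chi,j}&=\sum_{e\in\mathcal{E}_\chi^+(j)}q_{\chi,e}(T_{\chi,e}-T_{\chi,j})+\Phi_{\chi,j},\\
\Phi_{\mathrm{s},j}&=\textstyle\sum_i\alpha_{i,j}\,q_{\mathrm{st},i}(T_{\mathrm{sh},i}-T_{\mathrm{s},j}),\\
\Phi_{\mathrm{r},j}&=\textstyle\sum_i\beta_{i,j}\,q_{\mathrm{c},i}(T_{\mathrm{c},i}-T_{\mathrm{r},j}).
\end{align}
\end{subequations}
Here $\alpha_{i,j},\beta_{i,j}\in\{0,1\}$ record whether tank $i$ or consumer $i$, respectively, discharges into $j$.

The flows in the chords of both graphs, and all but one of the $q_{\mathrm{st},i}$, are \emph{free}: they may be any locally integrable functions of $t\in[0,\infty)$. By mass balance, the other pipe flows and the remaining tank outflow are fixed linear combinations of the free flows and the $q_{\mathrm{c},i}$. In particular, $\sum_i q_{\mathrm{st},i}=\sum_i q_{\mathrm{c},i}$. We keep the sign conditions of \cite[Sec.~II-D and Assumption~2]{source}.

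\begin{assumption}\label{as:flows}
Along the solution considered, all tank outflows $q_{\mathrm{st},i}$ and pipe flows $q_{\chi,e}$ are non-negative.
\end{assumption}

\section{Control laws and stability analysis}\label{sec:control}

\subsection{Control of producers, tanks and consumers}

Let $v=V_\mathrm{sh}-V_\mathrm{sh}^\star$ and $k_\mathrm{p},\kappa_\mathrm{p}>0$. The controllers of \cite{source} are
\begin{subequations}\label{eq:ctrl}
\begin{align}
P_\mathrm{p}&=-q_\mathrm{p}(T_\mathrm{sc}-T_\mathrm{p})-k_\mathrm{p}(T_\mathrm{p}-T_\mathrm{p}^\star),\label{eq:Pp}\\
q_\mathrm{p}&=\begin{cases}q_\mathrm{st}-\kappa_\mathrm{p}v,&v\leq0,\\ q_\mathrm{st}e^{-v},&v>0,\end{cases}\label{eq:qp}\\
q_\mathrm{c}&=\frac{z_\mathrm{c}}{T_\mathrm{c}^\mathrm{in}-T_\mathrm{c}^\star},\qquad z_\mathrm{c}=x_\mathrm{c}-V_\mathrm{c}T_\mathrm{c},\label{eq:qc}\\
\dot x_\mathrm{c}&=q_\mathrm{c}(T_\mathrm{c}^\mathrm{in}-T_\mathrm{c})-z_\mathrm{c}.\label{eq:xc}
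\end{align}
\end{subequations}
The signal $z_\mathrm{c}$ is an estimate of the load. Fix $\epsilon>0$ and set $\theta=\max_i T_{\mathrm{c},i}^\star+\epsilon$.

\begin{assumption}\label{as:init}
For every tank, $V_\mathrm{sh}(0)$ and $V_\mathrm{sh}^\star$ lie in $(0,V_\mathrm{tot})$. For every consumer, $z_\mathrm{c}(0)>0$. Moreover,
\begin{equation}\label{eq:init}
T_{\mathrm{p},i}^\star,\ T_{\mathrm{p},i}(0),\ T_{\mathrm{sh},i}(0),\ T_{\mathrm{s},k}(0)\ \geq\ \theta
\end{equation}
for all producers $i$ and all supply pipes and junctions $k$. The largest of the numbers in \eqref{eq:init} is denoted by $\Theta$.
\end{assumption}

The volume condition, implicit in \cite{source}, says that neither layer of a tank is empty. As for the temperatures, \cite{source} requires $\min_j T_{\mathrm{p},j}^\star>\theta$, $T_{\mathrm{s},k}(0)\geq\theta$ and
\begin{equation}\label{eq:old}
|T_{\mathrm{p},i}(0)-T_{\mathrm{p},i}^\star|,\ |T_{\mathrm{sh},i}(0)-T_{\mathrm{p},i}^\star|\leq\min_j T_{\mathrm{p},j}^\star-\theta,
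\end{equation}
which together imply \eqref{eq:init}.

The closed loop is defined on the open set $\mathcal{D}$ of states with $0<V_\mathrm{sh}<V_\mathrm{tot}$ for all tanks and $T_\mathrm{c}^\mathrm{in}>T_\mathrm{c}^\star$ for all consumers. Its right-hand side is affine in the free flows, with coefficients that are locally Lipschitz on $\mathcal{D}$. By the Carath\'eodory theory \cite[Sec.~I.5]{hale}, such an equation has a unique maximal, locally absolutely continuous solution on an interval $[0,\tau)$, and $\tau=\infty$ if this solution stays in a compact subset of $\mathcal{D}$. All flows are locally integrable on $[0,\tau)$.

\subsection{Averaging form of the closed loop}

Given functions $w_1,\dots,w_n$, we say that $w_k$ obeys an \emph{averaging equation} if
\begin{equation}\label{eq:avg}
\dot w_k=\textstyle\sum_l a_{kl}(t)(w_l-w_k),\qquad a_{kl}(t)\geq0.
\end{equation}
For non-negative flows, \eqref{eq:Tsh}, \eqref{eq:Tsc} and \eqref{eq:DN} are of this type. The controllers bring all other equations to the same form.

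\begin{proposition}\label{prop:form}
In closed loop,
\begin{subequations}
\begin{align}
V_\mathrm{p}\dot T_\mathrm{p}&=k_\mathrm{p}(T_\mathrm{p}^\star-T_\mathrm{p}),\label{eq:clT}\\
\dot V_\mathrm{sh}&=r\,(V_\mathrm{sh}^\star-V_\mathrm{sh}),\label{eq:clV}\\
\dot z_\mathrm{c}&=P_\mathrm{c}-z_\mathrm{c},\label{eq:clz}\\
V_\mathrm{c}\dot x_\mathrm{c}&=q_\mathrm{c}\big((V_\mathrm{c}T_\mathrm{c}^\star+z_\mathrm{c})-x_\mathrm{c}\big),\label{eq:clx}
\end{align}
\end{subequations}
where $r=\kappa_\mathrm{p}$ if $v\leq0$, and $r=q_\mathrm{st}(1-e^{-v})/v$ if $v>0$.
\end{proposition}

\begin{proof}
As in \cite{source}, the first three equations follow by inserting \eqref{eq:Pp} into \eqref{eq:Tp}, inserting \eqref{eq:qp} into \eqref{eq:V}, and subtracting \eqref{eq:Tc} from \eqref{eq:xc}. For the last one, put $z_\mathrm{c}=q_\mathrm{c}(T_\mathrm{c}^\mathrm{in}-T_\mathrm{c}^\star)$ in \eqref{eq:xc} to get $\dot x_\mathrm{c}=q_\mathrm{c}(T_\mathrm{c}^\star-T_\mathrm{c})$, and use $V_\mathrm{c}T_\mathrm{c}=x_\mathrm{c}-z_\mathrm{c}$.
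\end{proof}

We need two standard facts: averaging preserves intervals, and it passes on limits. The short proof is included; for claim {\bf (I)} compare \cite[proof of Lemma~1]{moreau}.

\begin{lemma}\label{lem}
{\bf (I)} Let $w_1,\dots,w_n$ be locally absolutely continuous on $[0,\tau)$ and start in a compact interval $J$. If each $w_k$ either is known to stay in $J$ or obeys \eqref{eq:avg}, then all of them stay in $J$. {\bf (II)} Let $\dot w=a(u-w)$ on $[0,\infty)$, where $a\geq0$ is locally integrable and $u$ is continuous with limit $\bar u$. If $\int_0^\infty a=\infty$, then $w\to\bar u$.
\end{lemma}

\begin{proof}
{\bf (I)} Let $b=\max J$. The function $M=\max\{b,w_1,\dots,w_n\}$ is locally absolutely continuous. At almost every $t>0$, its derivative equals that of any entry attaining the maximum, because their difference has a minimum at $t$. If $M(t)=b$, this gives $\dot M(t)=0$. Otherwise the largest $w_k$ lies outside $J$, so it obeys \eqref{eq:avg} and $\dot M(t)=\dot w_k(t)\leq0$. Hence $M\equiv b$. For the lower bound, replace each $w_k$ by $-w_k$.

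{\bf (II)} With $A(t)=\int_0^t a$, we have
\begin{equation}\label{eq:factor}
\tfrac{\mathrm{d}}{\mathrm{d}t}\big[e^{A}(w-\bar u)\big]=a\,e^{A}(u-\bar u).
\end{equation}
Integration from $s$ to $t\geq s$ gives
\begin{equation}\label{eq:est}
|w(t)-\bar u|\leq e^{A(s)-A(t)}|w(s)-\bar u|+\sup_{[s,\infty)}|u-\bar u|.
\end{equation}
Let $t\to\infty$ and then $s\to\infty$.
\end{proof}

\subsection{Boundedness of the hot and cold layers}

We apply claim {\bf (I)} in the order in which the water travels.

\begin{proposition}\label{prop:bounds}
Under Assumptions~\ref{as:flows} and~\ref{as:init}, $\tau=\infty$ and all states are bounded. Moreover, each consumer satisfies
\begin{equation}\label{eq:qbound}
0<z_\mathrm{c}/(\Theta-T_\mathrm{c}^\star)\leq q_\mathrm{c}\leq z_\mathrm{c}/\epsilon.
\end{equation}
\end{proposition}

\begin{proof}
Since $0\leq r\leq\kappa_\mathrm{p}+q_\mathrm{st}$, equations \eqref{eq:clV} and \eqref{eq:clz} integrate to
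\begin{equation}\label{eq:explicit}
v=v(0)e^{-\int_0^t r},\qquad z_\mathrm{c}=P_\mathrm{c}+(z_\mathrm{c}(0)-P_\mathrm{c})e^{-t}.
\end{equation}
Thus $V_\mathrm{sh}$ stays between $V_\mathrm{sh}(0)$ and $V_\mathrm{sh}^\star$, and $z_\mathrm{c}$ is positive and bounded.

\emph{Hot side.} By \eqref{eq:qp}, $q_\mathrm{p}\geq0$. So \eqref{eq:clT}, \eqref{eq:Tsh} and \eqref{eq:DN} are averaging equations among the $T_{\mathrm{p},i}$, $T_{\mathrm{sh},i}$, $T_{\mathrm{s},k}$ and the constants $T_{\mathrm{p},i}^\star$. All of these stay in $[\theta,\Theta]$ by Lemma~\ref{lem}, and \eqref{eq:qbound} follows from \eqref{eq:qc}.

\emph{Consumers.} By \eqref{eq:clx}, $x_\mathrm{c}$ averages with the bounded function $V_\mathrm{c}T_\mathrm{c}^\star+z_\mathrm{c}$. Hence $x_\mathrm{c}$ is bounded by Lemma~\ref{lem}, and so is $T_\mathrm{c}=(x_\mathrm{c}-z_\mathrm{c})/V_\mathrm{c}$.

\emph{Cold side.} By \eqref{eq:DN} and \eqref{eq:Tsc}, the $T_{\mathrm{r},k}$ and $T_{\mathrm{sc},i}$ average with one another and with the bounded $T_{\mathrm{c},i}$. They too are bounded by Lemma~\ref{lem}.

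The solution therefore stays in a compact subset of $\mathcal{D}$, and $\tau=\infty$.
\end{proof}

\subsection{Overall system stability}

We call a tank \emph{active} if $\int_0^\infty q_\mathrm{st}=\infty$. The claims below are numbered as in \cite[Theorem~1]{source}.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:flows} and~\ref{as:init}, the solution of the DH model in closed loop with \eqref{eq:ctrl} exists for all $t\geq0$ and has the following properties. {\bf (I)} $T_{\mathrm{p},i}\to T_{\mathrm{p},i}^\star$ for every producer, and $T_{\mathrm{sh},i}\to T_{\mathrm{p},i}^\star$ for every active tank. {\bf (II)} $T_{\mathrm{c},i}\to T_{\mathrm{c},i}^\star$ for every consumer with $P_{\mathrm{c},i}>0$. {\bf (III)} All temperatures are bounded. {\bf (IV)} $V_{\mathrm{sh},i}$ and $V_{\mathrm{sc},i}$ converge for every tank, and $V_{\mathrm{sh},i}\to V_{\mathrm{sh},i}^\star$ if and only if the tank is active or $V_{\mathrm{sh},i}(0)\leq V_{\mathrm{sh},i}^\star$.
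\end{theorem}

\begin{proof}
Existence and claim {\bf (III)} are in Proposition~\ref{prop:bounds}.

{\bf (I)} By \eqref{eq:clT}, $T_\mathrm{p}\to T_\mathrm{p}^\star$. By \eqref{eq:V},
\begin{equation}\label{eq:through}
\textstyle\int_0^t q_\mathrm{p}=\int_0^t q_\mathrm{st}+V_\mathrm{sh}(t)-V_\mathrm{sh}(0).
\end{equation}
As $0<V_\mathrm{sh}<V_\mathrm{tot}$, an active tank has $\int_0^\infty q_\mathrm{p}/V_\mathrm{sh}=\infty$. Lemma~\ref{lem} applied to \eqref{eq:Tsh} gives $T_\mathrm{sh}\to T_\mathrm{p}^\star$.

{\bf (II)} Since $z_\mathrm{c}\to P_\mathrm{c}>0$, \eqref{eq:qbound} gives $\int_0^\infty q_\mathrm{c}=\infty$. Lemma~\ref{lem} applied to \eqref{eq:clx} gives $x_\mathrm{c}\to V_\mathrm{c}T_\mathrm{c}^\star+P_\mathrm{c}$, and so $T_\mathrm{c}=(x_\mathrm{c}-z_\mathrm{c})/V_\mathrm{c}\to T_\mathrm{c}^\star$.

{\bf (IV)} By \eqref{eq:explicit}, $v$ is monotone and keeps its sign, so both volumes converge. If $v(0)\leq0$, then $r\equiv\kappa_\mathrm{p}$ and $v\to0$. If $v(0)>0$, then $e^{-v(0)}q_\mathrm{st}\leq r\leq q_\mathrm{st}$, because $e^{-v}\leq(1-e^{-v})/v\leq1$ for $v>0$. In that case $v\to0$ exactly when the tank is active.
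\end{proof}

\begin{remark}
A tank is active if $q_\mathrm{st}$ or, by \eqref{eq:through}, $q_\mathrm{p}$ is bounded away from zero. Suppose that the free outflows are positive constants, as suggested in \cite[Remark~3]{source}. By \eqref{eq:qbound}, the remaining tank, say the $m$th, is then also active whenever
\[
\textstyle\sum_{j\neq m}q_{\mathrm{st},j}<\sum_i P_{\mathrm{c},i}/(\Theta-T_{\mathrm{c},i}^\star).
\]
\end{remark}

\begin{remark}
The exponential convergence stated in \cite[Proposition~5]{source} is also recovered for $P_\mathrm{c}>0$. Indeed, $q_\mathrm{c}$ is then bounded away from zero, and it suffices to take $s=t/2$ in \eqref{eq:est}.
\end{remark}

\section{Necessity of the provisos}\label{sec:examples}

This section is not needed for the proof above. It settles the cases that claims {\bf (I)} and {\bf (II)} leave out.

\begin{proposition}\label{prop:sharp}
Let Assumptions~\ref{as:flows} and~\ref{as:init} hold. For a tank that is not active, put $(w,u,\bar u,a)=(T_\mathrm{sh},T_\mathrm{p},T_\mathrm{p}^\star,q_\mathrm{p}/V_\mathrm{sh})$. For a consumer with $P_\mathrm{c}=0$, put $(w,u,\bar u,a)=(x_\mathrm{c},V_\mathrm{c}T_\mathrm{c}^\star+z_\mathrm{c},V_\mathrm{c}T_\mathrm{c}^\star,q_\mathrm{c}/V_\mathrm{c})$. Then $T_\mathrm{sh}\to T_\mathrm{p}^\star$, respectively $T_\mathrm{c}\to T_\mathrm{c}^\star$, if and only if
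\begin{equation}\label{eq:exact}
\textstyle w(0)-\bar u+\int_0^\infty a\,e^{A}(u-\bar u)\,\mathrm{d}t=0,
\end{equation}
where $A(t)=\int_0^t a$. In particular, the tank misses its temperature setpoint if $T_\mathrm{p}(0)\geq T_\mathrm{p}^\star$ and $T_\mathrm{sh}(0)>T_\mathrm{p}^\star$, and the consumer misses its setpoint if $T_\mathrm{c}(0)\geq T_\mathrm{c}^\star$.
\end{proposition}

\begin{proof}
In both cases $A(\infty)<\infty$. For the tank this follows from \eqref{eq:through} and $V_\mathrm{sh}\geq\min\{V_\mathrm{sh}(0),V_\mathrm{sh}^\star\}$, and for the consumer from $q_\mathrm{c}\leq z_\mathrm{c}(0)e^{-t}/\epsilon$. By \eqref{eq:factor}, $w-\bar u$ then tends to $e^{-A(\infty)}$ times the left-hand side of \eqref{eq:exact}. For the consumer $z_\mathrm{c}\to0$, so $w\to\bar u$ is equivalent to $T_\mathrm{c}\to T_\mathrm{c}^\star$. Under the initial conditions listed last, $w(0)>\bar u$ and $u\geq\bar u$, so \eqref{eq:exact} fails.
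\end{proof}

In the examples, $T_{\mathrm{p},i}^\star=85$, $T_\mathrm{c}^\star=55$ and $\epsilon=10$. Unless stated otherwise, all $T_{\mathrm{p},i}$, $T_{\mathrm{sh},i}$ and $T_{\mathrm{s},k}$ start at $85$. Every hypothesis of \cite[Theorem~1]{source}, including \eqref{eq:old}, is met.

\begin{example}
Take one producer, one consumer and one pipe per layer, so that $q_\mathrm{st}$ and both pipe flows equal $q_\mathrm{c}$. Let $P_\mathrm{c}=0$, $z_\mathrm{c}(0)=1$, $T_\mathrm{c}(0)=55$, $T_\mathrm{sh}(0)=86$ and $V_\mathrm{sh}(0)>V_\mathrm{sh}^\star$. All flows are strictly positive at all times, but $q_\mathrm{st}\leq e^{-t}/10$. By Theorem~\ref{thm} and Proposition~\ref{prop:sharp}, none of $T_\mathrm{sh}$, $T_\mathrm{c}$ and $V_\mathrm{sh}$ tends to its setpoint.
\end{example}

\begin{example}
Positive loads do not make every tank active. Join each of two tanks by one pipe per layer to the junctions of a single consumer. Let $P_\mathrm{c}=30$, $z_\mathrm{c}(0)=60$ and $q_{\mathrm{st},1}\equiv1$. The hot side stays at $85$, so $q_\mathrm{c}=1+e^{-t}$ and $q_{\mathrm{st},2}=e^{-t}>0$. The second tank misses its volume setpoint whenever it starts above it. If instead $z_\mathrm{c}(0)=30$, $V_{\mathrm{sh},2}(0)=V_{\mathrm{sh},2}^\star$ and $T_{\mathrm{sh},2}(0)=86$, then $q_{\mathrm{st},2}=q_{\mathrm{p},2}\equiv0$ and $T_{\mathrm{sh},2}\equiv86$.
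\end{example}

\section{Concluding remarks}

In this letter, we have derived the stability theorem of \cite{source} from one property of the closed loop: each state averages with other states or with a constant. Under Assumptions~\ref{as:flows} and~\ref{as:init}, the signs of the flows give boundedness. The divergence of their integrals gives regulation of active tanks and of consumers with positive load, and neither proviso can be dropped. As in the analysis of \cite{source}, time-varying loads, heat losses and input saturation are not covered.

\end{document}
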